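\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\us}[1]{u_\ast^{(#1)}}
\newcommand{\uX}[1]{u_X^{(#1)}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\Hh}{\widehat{H}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\hh}{\widetilde{h}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
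\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title[Long-time universality of gradient descent]{A short proof of the long-time universality of nonconvex gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Han states that, in generalized single-index models with large aspect ratio, nonconvex gradient descent follows the Gaussian population trajectory and stays incoherent with the features for polynomially many iterations, for any design with independent sub-gaussian entries.

We give a short proof. Each sample's loss is modified outside a small window around the prediction made by the Gaussian trajectory. The modified gradient step is globally Lipschitz with nearly the constant of the linearized Gaussian dynamics, and two applications of this fact show that the modification is never active. This removes the intermediate trajectory, the random stability constants and both bootstrap inductions of the original proof. A single Lindeberg estimate replaces its cumulant expansions.

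The proof needs fewer hypotheses and also shows that each individual prediction follows the Gaussian trajectory. An example shows that one exponent in the theorem must depend on the contraction rate, a dependence that the original statement omits.
\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Overview}

Let $X\in\R^{m\times n}$ have rows $X_1,\dots,X_m$, and let the responses follow the generalized single-index model
\begin{equation*}
Y_i=\mathcal{F}\big(\iprod{X_i}{\mu_\ast},\xi_i\big),\qquad i\in[m],
\end{equation*}
with signal $\mu_\ast\in\R^n$ and errors $\xi_i$. For a loss $\mathsf{L}:\R^2\to\R$, not necessarily convex, gradient descent is the iteration
\begin{equation}\label{eq:gd}
\mu^{(t+1)}=\mu^{(t)}-\frac{\eta_t}{m}\sum_{i\in[m]}\partial_1\mathsf{L}\big(\iprod{X_i}{\mu^{(t)}},Y_i\big)X_i,\qquad t\geq 0.
\end{equation}
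We are interested in large aspect ratios $\phi\equiv m/n$, and we assume $m\wedge n\geq 16$ throughout.

Let $\us{t}$ be gradient descent on the population loss of a standard Gaussian design. Han \cite[Theorem 3.1]{Han25} showed that if $\us{t}$ converges to $\mu_\ast$ after a search phase of length $t_n$, then with high probability
\begin{equation}\label{eq:intro}
(n\wedge\phi)^{1/2}\norm{\mu^{(t)}-\us{t}}+\max_{i\in[m]}\abs{\iprod{X_i}{\mu^{(t)}}}\leq \mathrm{polylog}(n)\cdot\mathcal{B}(t\wedge t_n)
\end{equation}
for all $t\leq m^{100}$. The deterministic quantity $\mathcal{B}$ measures the instability of the search phase, and may be as large as $(n\wedge\phi)^{1/2}/\mathrm{polylog}(n)$. The entries of $X$ need only be independent, standardized and sub-gaussian.

The difficulty in \eqref{eq:intro} is a circular dependence. To follow the iterates one must control the empirical Hessian near them. For a loss with unbounded curvature, this calls for control of the predictions $\iprod{X_i}{\mu^{(t)}}$. Leaving out one sample controls the predictions, but only if the Hessian is already under control. The proof in \cite[Sections 6 and 7]{Han25} has three parts:
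\begin{enumerate}
\item[(H1)] An intermediate trajectory, driven by the population loss of the actual design, and two master bounds in terms of stability constants, some of them random (Theorems 2.5 and 2.7 there).
\item[(H2)] Cumulant expansions combined with Lindeberg's method, first for the coordinates of the gradient and then for the entries of the Hessian (Propositions 6.2 and 7.4).
\item[(H3)] Two bootstrap inductions for the stability constants, the second one run jointly over all leave-one-out trajectories (Propositions 3.4 and 3.5).
\end{enumerate}

\begin{question}\label{q}
Can stability be established before anything is known about the iterates, so that the circular dependence never arises?
\end{question}

We show that it can. The resulting proof of \eqref{eq:intro} is contained in Sections \ref{sec:point}, \ref{sec:cutoff} and \ref{sec:proof_long}. Its only outside inputs are sub-gaussian bounds for linear forms, Bernstein's inequality and a net of the sphere.

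\subsection{Long-time dynamics through a cutoff}

Around each Gaussian prediction $\iprod{X_i}{\us{t}}$ we place a window of width $1/\mathrm{polylog}(n)$. At time $t$ we keep the $i$th loss inside its window and continue it quadratically outside. This has two consequences.
\begin{itemize}
\item The curvature of each modified loss is almost constant on the whole line. So the modified Hessian, \emph{at every point of $\R^n$}, is close to the empirical Hessian at the single deterministic point $\us{t}$.
\item The $i$th modified loss depends on $X$ only through $X_i$. So leaving out a sample still produces independence.
\end{itemize}
By the first property, every approximate orbit of the modified dynamics is close to the exact one. We apply this to the Gaussian trajectory and then to the leave-one-out orbits. It follows that the modified iterates never leave the windows, and so they are the true iterates.

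It remains to compare the gradient and the Hessian with their Gaussian versions at a deterministic point $u$ with small coordinates. For this we test against a unit vector $v$ \emph{before} applying Lindeberg's method. The test function is $\iprod{x}{v}^k g(\iprod{x}{u},\iprod{x}{\mu_\ast})$ with $k\leq 2$. At least one of its three derivatives must fall on $g$, which gains a factor of order $n^{-1/2}$ whatever $v$ is. This observation replaces (H2).

\subsection{Further related literature}

\subsubsection{Origin of the ingredients}
The theorem, and the idea of measuring instability by the Gaussian Hessians along $\us{t}$, are due to Han \cite{Han25}. Leave-one-out trajectories were developed for the generalized power method by Zhong and Boumal \cite{ZB18}, and for gradient descent in \cite{MWCC20,CCFM19}. Those works control them by a joint induction. We keep the leave-one-out comparison and dispense with that induction. Cutting off a nonlinearity to make its global Lipschitz constant small is a classical device of invariant manifold theory; see \cite{Car81}. What we add is to perform the cutoff sample by sample along the Gaussian trajectory. We use Lindeberg's method in the form presented by Chatterjee \cite{Cha06}. Earlier Gaussian comparisons for single-index models, by Stein's method, appear in \cite{GW16,BPZ23}.

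\subsubsection{Other trajectory analyses}
Empirical and population trajectories are compared for convex problems in \cite{ALS22}, and for gradient flows, through a bootstrap argument, in \cite{LG26}. The analysis of full-batch gradient descent for single-index learning in \cite{KJW26} relies on uniform concentration. Bosch \cite{Bos26} treats long times for Gaussian designs with $\phi\asymp1$ under a local strong convexity hypothesis. We know of no proof of \eqref{eq:intro} other than the one in \cite{Han25}.

\subsection{Organization}
Section \ref{sec:main} states a general tracking theorem that makes no convergence assumption. It also states Han's master concentration bound, which we recover as a by-product. Section \ref{sec:long} states the long-time theorem. The proofs are in Sections \ref{sec:proof_main} and \ref{sec:proof_long}. Appendix \ref{app:example} contains an example on the dependence of the constants, and Appendix \ref{app:tools} lists the standard tools (T1)--(T4).

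\subsection{Notation}
We write $[a:b]\equiv\{a,\dots,b\}$, $[b]\equiv[1:b]$ and $[x]_-\equiv\max\{-x,0\}$. The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector and the operator norm of a matrix, and $\norm{\cdot}_{\psi_1},\norm{\cdot}_{\psi_2}$ are the usual Orlicz norms. The vector $Z\sim\mathcal{N}(0,I_n)$ is independent of $X$.

The triple $(\mu^{(0)},\mu_\ast,\xi)$ is independent of $X$ and we condition on it throughout. Thus it is treated as deterministic, and our $\Prob,\E$ are the $\Prob^{(0)},\E^{(0)}$ of \cite{Han25}.

The letter $C$ denotes universal constants. The letter $c$ denotes constants that depend only on the exponent $\mathfrak{p}$ of Assumption \ref{assump}. Both may change from line to line. For $R\geq2$ we absorb constant factors into $R^c$.

\section{Main abstract results}\label{sec:main}

\subsection{Further notation and definitions}

Let $\mathfrak{S}_i(y,z)\equiv\partial_1\mathsf{L}(y,\mathcal{F}(z,\xi_i))$ and $h_i(y)\equiv\mathfrak{S}_i(y,\iprod{X_i}{\mu_\ast})$. The empirical gradient and Hessian at $u\in\R^n$ are
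\begin{equation*}
\Gh(u)\equiv\frac1m\sum_{i\in[m]}h_i(\iprod{X_i}{u})X_i,\qquad
\Hh(u)\equiv\frac1m\sum_{i\in[m]}h_i'(\iprod{X_i}{u})X_iX_i^\top,
\end{equation*}
so \eqref{eq:gd} reads $\mu^{(t+1)}=\mu^{(t)}-\eta_t\Gh(\mu^{(t)})$. Let $G(u)$ and $H(u)$ be their expectations when $X$ is replaced by a matrix with i.i.d.\ $\mathcal{N}(0,1)$ entries. Then $H$ is the Jacobian of $G$. We also put $L_\ast\equiv1+n^{1/2}\norm{\mu^{(0)}}_\infty+n^{1/2}\norm{\mu_\ast}_\infty$.

\begin{definition}
The \emph{Gaussian trajectory} is given by $\us{0}\equiv\mu^{(0)}$ and $\us{t+1}\equiv\us{t}-\eta_tG(\us{t})$. Along it, we set
\begin{equation*}
H_t\equiv H(\us{t}),\qquad \Hb_t\equiv\int_0^1H\big(\theta\us{t}+(1-\theta)\mu_\ast\big)\,\mathrm{d}\theta.
\end{equation*}
\end{definition}

Gaussian integration by parts gives
\begin{equation*}
G(u)=\frac1m\sum_{i\in[m]}\Big(\E\partial_1\mathfrak{S}_i(\iprod{Z}{u},\iprod{Z}{\mu_\ast})\cdot u+\E\partial_2\mathfrak{S}_i(\iprod{Z}{u},\iprod{Z}{\mu_\ast})\cdot\mu_\ast\Big).
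\end{equation*}
Hence $\us{t}$ is the state evolution of \cite[Definition 2.2]{Han25}. The matrices $H_t$ and $\Hb_t$ are denoted there by $\mathbb{M}^{\mathsf{Z}}_{\us{t},\us{t}}$ and $\mathbb{M}^{\mathsf{Z}}_{\us{t},\mu_\ast}$.

\subsection{Assumptions}

\begin{assumption}\label{assump}
There are $K,\Lambda\geq2$ and $\mathfrak{p}\geq1$ such that:
\begin{enumerate}
\item[(A1)] The entries of $X$ are independent, with mean $0$, variance $1$ and $\psi_2$-norm at most $K$.
\item[(A2)] Each $\mathfrak{S}_i$ is $C^4$, and $\abs{\partial_\alpha\mathfrak{S}_i(y,z)}\leq\Lambda(1+\abs{y}+\abs{z})^{\mathfrak{p}}$ for all multi-indices with $\abs{\alpha}\leq4$.
\end{enumerate}
\end{assumption}

In \cite{Han25} the same derivatives are assumed to be $\Lambda$-pseudo-Lipschitz of order $\mathfrak{p}$ and at most $\Lambda$ in modulus at the origin. This implies (A2), because $1+r(1+r)^{\mathfrak{p}-1}\leq(1+r)^{\mathfrak{p}}$ for $r\geq0$.

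\subsection{A general tracking theorem}

\begin{theorem}\label{thm:track}
Suppose Assumption \ref{assump} holds and $\eta_t\in(0,1]$ for all $t$. Fix $T\in[m^{100}]$ and
\begin{equation}\label{eq:R}
R\geq K\vee\Lambda\vee\log m\vee n^{1/2}\norm{\mu_\ast}_\infty\vee\max_{t\in[0:T]}n^{1/2}\norm{\us{t}}_\infty,
\end{equation}
and define
\begin{equation*}
\rho_t\equiv\norm{I_n-\eta_tH_t}+1/R,\qquad b_0\equiv0,\qquad b_{t+1}\equiv1+\rho_tb_t.
\end{equation*}
There is $c_\ast=c_\ast(\mathfrak{p})>0$ with the following property. If
\begin{equation}\label{eq:small}
R^{c_\ast}\max_{t\in[T]}b_t\leq(n\wedge\phi)^{1/2},
\end{equation}
then with probability at least $1-m^{-100}$, for all $t\in[0:T]$ and $i\in[m]$,
\begin{equation*}
\norm{\mu^{(t)}-\us{t}}\vee\abs{\iprod{X_i}{\mu^{(t)}-\us{t}}}\leq\frac{R^{c_\ast}b_t}{(n\wedge\phi)^{1/2}},\qquad
\abs{\iprod{X_i}{\mu^{(t)}}}\leq R^{c_\ast}.
\end{equation*}
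\end{theorem}

The proof is in Section \ref{sec:cutoff}. Note that $b_t$ is deterministic and is computed from the Gaussian trajectory alone.

\subsection{The master concentration bound}

The next result is \cite[Theorem 2.5]{Han25}, with a smaller failure probability. It is not needed for the long-time theorem. Let $\uX{0}\equiv\mu^{(0)}$ and $\uX{t+1}\equiv\uX{t}-\eta_t\E\Gh(\uX{t})$, and put
\begin{equation*}
J_r\equiv\int_0^1\Hh\big(\theta\mu^{(r)}+(1-\theta)\uX{r}\big)\,\mathrm{d}\theta,\qquad
J_r'\equiv\int_0^1\E\Hh\big(\theta\uX{r}+(1-\theta)\us{r}\big)\,\mathrm{d}\theta.
\end{equation*}
Let $\mathfrak{M}_t\equiv1+\max_{0\leq\tau<t}\sum_{s=0}^{\tau}\prod_{r=s}^{\tau}\norm{I_n-\eta_rJ_r}$, and define $\mathscr{M}_t$ in the same way from $J_r'$.

\begin{theorem}\label{thm:master}
Suppose Assumption \ref{assump} holds. For any positive step sizes and any $t\geq1$, let
\begin{equation*}
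R\equiv K\Lambda L_\ast\Big(1\vee\max_{s<t}\eta_s\Big)\Big(1+\max_{s\in[t-1]}\big\{n^{1/2}\norm{\us{s}}_\infty\vee\norm{\uX{s}}\big\}\Big),
\end{equation*}
where an empty maximum is $0$. Then for every $x\geq1$, with probability at least $1-te^{-x}$,
\begin{equation*}
\norm{\mu^{(t)}-\us{t}}\leq(Rx)^c\big(\phi^{-1/2}\mathfrak{M}_t+n^{-1/2}\mathscr{M}_t\big).
\end{equation*}
\end{theorem}

The proof is in Section \ref{sec:proof_master}. The companion estimate \cite[Theorem 2.7]{Han25} bounds the predictions by further random stability constants. We neither use nor reprove it, since Theorem \ref{thm:track} gives incoherence directly.

\section{Long-time dynamics}\label{sec:long}

Following \cite{Han25}, for $t\geq1$ let
\begin{equation*}
\mathcal{B}(t)\equiv\sum_{s=0}^{t-1}\prod_{r=s}^{t-1}\beta_r,\qquad
\beta_r\equiv1+\eta_r[\lambda_{\min}(H_r)]_-+(\log n)^{-100}.
\end{equation*}
We set $\mathcal{B}(0)\equiv1$, so that \eqref{eq:long} below is meaningful when $t\wedge t_n=0$. The function $\mathcal{B}$ is nondecreasing.

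\begin{theorem}\label{thm:long}
Suppose Assumption \ref{assump} holds. Let $\eta_\ast,\sigma_\ast\in(0,1)$, $c_0>0$ and an integer $t_n\geq0$ be such that
\begin{gather}
\eta_\ast\leq\eta_t\leq1/\max\{1,\norm{H_t},\norm{\Hb_t}\}\quad\text{for all }t\geq0,\label{eq:step}\\
K\Lambda L_\ast\vee\log m\vee\sup_{t\geq1}n^{1/2}\norm{\us{t}}_\infty\leq(\log n)^{c_0},\label{eq:growth}
\end{gather}
and such that:
\begin{enumerate}
\item[(N1)] $G(\mu_\ast)=0$.
\item[(N2)] $\lambda_{\min}(\Hb_t)\geq\sigma_\ast$ for all $t\geq t_n$.
\end{enumerate}
Then there are $c_1,c_2>0$, depending only on $(\mathfrak{p},c_0,\eta_\ast,\sigma_\ast)$, with the following property. If
\begin{equation}\label{eq:Bsmall}
\mathcal{B}(t_n)\leq(n\wedge\phi)^{1/2}/(\log n)^{c_1},
\end{equation}
then with probability at least $1-m^{-100}$, for all $t\leq m^{100}$,
\begin{equation}\label{eq:long}
(n\wedge\phi)^{1/2}\norm{\mu^{(t)}-\us{t}}+\max_{i\in[m]}\abs{\iprod{X_i}{\mu^{(t)}}}\leq(\log n)^{c_2}\,\mathcal{B}(t\wedge t_n).
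\end{equation}
On the same event, for all $t\leq m^{100}$ and $i\in[m]$,
\begin{equation}\label{eq:extra}
\abs{\iprod{X_i}{\mu^{(t)}-\us{t}}}\leq\frac{(\log n)^{c_2}\,\mathcal{B}(t\wedge t_n)}{(n\wedge\phi)^{1/2}},\qquad
\abs{\iprod{X_i}{\mu^{(t)}}}\leq(\log n)^{c_2}.
\end{equation}
\end{theorem}

The proof is in Section \ref{sec:proof_long}.

\begin{remark}\label{rem:compare}
This is \cite[Theorem 3.1]{Han25}, with three differences.
\begin{enumerate}
\item Han also assumes $t_n\leq(\log n)^{100}$, $\phi\geq(\log m)^{c_1}$ and $\mathcal{B}_0(t_n)\leq(\log n)^{c_0}$, where $\mathcal{B}_0(t)\equiv\sum_{s=0}^{t-1}\prod_{r=s}^{t-1}(1+\eta_r[\lambda_{\min}(\Hb_r)]_-)$. We do not need to impose these conditions.
\item The bounds \eqref{eq:extra} are additional. In particular, incoherence holds without the factor $\mathcal{B}$, which can be a power of $n$.
\item The statement in \cite{Han25} lists $c_1$ as depending on $(\mathfrak{p},c_0)$ only. This is a slip. The proof there needs the same dependence as ours: the last display in the proof of its Proposition 3.4 requires $c_1$ to exceed a constant $c_2(\mathfrak{p},c_0,\eta_\ast,\sigma_\ast)$. Proposition \ref{prop:example} shows that the statement is false if $c_1$ may not depend on $\sigma_\ast$.
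\end{enumerate}
\end{remark}

\section{Proofs for Section \ref{sec:main}}\label{sec:proof_main}

Assumption \ref{assump} is in force throughout this section.

\subsection{Estimates at a deterministic point}\label{sec:point}

\begin{lemma}\label{lem:point}
Fix $u\in\R^n$ and $R\geq K\vee\Lambda\vee n^{1/2}\norm{u}_\infty\vee n^{1/2}\norm{\mu_\ast}_\infty$.
\begin{enumerate}
\item We have $\norm{\E\Gh(u)-G(u)}\vee\norm{\E\Hh(u)-H(u)}\leq R^cn^{-1/2}$.
\item If $m\geq n$ and $R\geq\log m$, then with probability at least $1-m^{-300}$,
\begin{equation*}
\norm{\Gh(u)-\E\Gh(u)}\vee\norm{\Hh(u)-\E\Hh(u)}\vee\norm{X^\top X/m-I_n}\leq R^c\phi^{-1/2}.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(k,g_i)$ be one of $(1,\mathfrak{S}_i)$, $(2,\partial_1\mathfrak{S}_i)$ and $(2,1)$. For a unit vector $v$, put
\begin{equation*}
f_i(x)\equiv\iprod{x}{v}^k\,g_i\big(\iprod{x}{u},\iprod{x}{\mu_\ast}\big).
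\end{equation*}
In the three cases, $m^{-1}\sum_if_i(X_i)$ equals $\iprod{v}{\Gh(u)}$, $v^\top\Hh(u)v$ and $v^\top X^\top Xv/m$. All matrices in the lemma are symmetric, so it suffices to bound the bias and the fluctuation of this average uniformly in $v$. Note that $\norm{u}\vee\norm{\mu_\ast}\leq R$.

(1). In $\partial_j^3f_i$, a derivative falling on $\iprod{x}{v}^k$ produces a factor $v_j$. A derivative falling on $g_i$ produces a factor $u_j$ or $\mu_{\ast,j}$, of modulus at most $Rn^{-1/2}$. Since $k\leq2$, at least one of the three falls on $g_i$. By (A2) and $\abs{v_j}n^{-1/2}\leq v_j^2+n^{-1}$,
\begin{equation}\label{eq:third}
\abs{\partial_j^3f_i(x)}\leq\frac{R^c}{n^{1/2}}\Big(v_j^2+\frac1n\Big)\big(1+\abs{\iprod{x}{v}}+\abs{\iprod{x}{u}}+\abs{\iprod{x}{\mu_\ast}}\big)^{\mathfrak{p}+2}.
\end{equation}
With $W_j(y)\equiv(X_{i1},\dots,X_{i,j-1},y,Z_{j+1},\dots,Z_n)$, we have
\begin{equation*}
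f_i(X_i)-f_i(Z)=\sum_{j\in[n]}\big\{f_i(W_j(X_{ij}))-f_i(W_j(Z_j))\big\}.
\end{equation*}
Expand both terms about $y=0$. The terms of order at most two have equal means, by independence and the matching of two moments. For $\zeta\in\{X_{ij},Z_j\}$, the remainder is $\frac12\int_0^1(1-\theta)^2\zeta^3\,\partial_j^3f_i(W_j(\theta\zeta))\,\mathrm{d}\theta$. The vector $W_j(\theta\zeta)$ has independent centered coordinates with $\psi_2$-norm at most $K$. So by \eqref{eq:third}, Cauchy--Schwarz and (T1), the remainder has expected modulus at most $R^cn^{-1/2}(v_j^2+n^{-1})$. Summing over $j$ gives $\abs{\E f_i(X_i)-\E f_i(Z)}\leq R^cn^{-1/2}$.

(2). Let $\Gamma_i\equiv g_i(\iprod{X_i}{u},\iprod{X_i}{\mu_\ast})$, which does not depend on $v$. By (A2), (T1) and $\log m\leq R$, there is $M=R^c$ with $\Prob(\abs{\Gamma_i}>M)\leq m^{-400}$. Replace $f_i(X_i)$ by $f_i(X_i)\mathbf{1}\{\abs{\Gamma_i}\leq M\}$. Outside an event of probability at most $m^{-399}$ this changes no summand, for any $v$. By Cauchy--Schwarz it changes each mean by at most $R^cm^{-200}\leq R^c\phi^{-1/2}$.

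The truncated summands have $\psi_1$-norm at most $CMK^2$. Apply (T2) with $y=400R\phi^{-1/2}$, for which $m(y\wedge y^2)\geq400Rn$. For fixed $v$, the truncated average is then within $R^c\phi^{-1/2}$ of its mean, except with probability $2e^{-400Rn}$. Its deviation is a linear or quadratic form in $v$, so a union bound over the net in (T3) makes the estimate uniform. The total failure probability for the three cases is at most $3(m^{-399}+2\cdot9^ne^{-400Rn})\leq m^{-300}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:track}}\label{sec:cutoff}

Write $\eps\equiv(n\wedge\phi)^{-1/2}$ and $y_{t,i}\equiv\iprod{X_i}{\us{t}}$. As $b_1=1$, condition \eqref{eq:small} forces $\phi\geq1$, and hence $n/m\leq\eps$.

We fix $A=R^c\geq3\vee R$ with two properties. First, by (T1),
\begin{equation}\label{eq:linear}
\Prob\big(\abs{\iprod{X_i}{a}}>A\norm{a}\big)\leq m^{-300}\quad\text{for all }a\in\R^n,\ i\in[m].
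\end{equation}
Second, with probability at least $1-m^{-150}$, for all $t\in[0:T]$ and $i\in[m]$,
\begin{gather}
\norm{\Gh(\us{t})-G(\us{t})}\vee\norm{\Hh(\us{t})-H_t}\leq A\eps,\qquad\norm{X}^2\leq Am,\label{eq:E1}\\
\norm{X_i}^2\leq An,\qquad\abs{y_{t,i}}\leq A,\qquad
\abs{h_i}\vee\abs{h_i'}\vee\abs{h_i''}\leq A\ \text{ on }[y_{t,i}-1,y_{t,i}+1].\label{eq:E2}
\end{gather}
Indeed, \eqref{eq:E1} is Lemma \ref{lem:point} at $T+1$ points. For \eqref{eq:E2}, use (T1) to bound each of the $m(n+T+2)$ variables $X_{ij}$, $\iprod{X_i}{\mu_\ast}$, $y_{t,i}$ by $R^C$ with failure probability $m^{-300}$, and then apply (A2).

Put $\delta\equiv A^{-4}$, and define $c_\ast$ by $R^{c_\ast}=A^8$. Then \eqref{eq:small} gives
\begin{equation}\label{eq:window}
A^4\eps b_t\leq\delta\quad\text{for all }t\in[0:T],\qquad\text{and in particular }\eps\leq\delta.
\end{equation}

\medskip
\noindent(\textbf{Step 1}: the cutoff). For $y\in\R$, let $\bar y$ be the point of the window $[y_{t,i}-\delta,y_{t,i}+\delta]$ nearest to $y$, and set
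\begin{equation*}
\hh_{t,i}(y)\equiv h_i(\bar y)+h_i'(\bar y)(y-\bar y).
\end{equation*}
This function equals $h_i$ on the window, and it is $C^1$ with $\hh_{t,i}'(y)=h_i'(\bar y)$. For $i\in[0:m]$, define
\begin{equation*}
F_{t,i}(v)\equiv v-\frac{\eta_t}{m}\sum_{j\in[m]\setminus\{i\}}\hh_{t,j}(\iprod{X_j}{v})X_j,\qquad
v_i^{(0)}\equiv\mu^{(0)},\quad v_i^{(t+1)}\equiv F_{t,i}(v_i^{(t)}).
\end{equation*}
The index $i=0$ means that no sample is left out.

Since $\hh_{t,j}$ depends on $X$ only through $X_j$, the vector $v_i^{(t)}$ is independent of $X_i$ for $i\in[m]$. By \eqref{eq:linear}, with probability at least $1-m^{-150}$,
\begin{equation}\label{eq:E3}
\abs{\iprod{X_i}{v_i^{(t)}-\us{t}}}\leq A\norm{v_i^{(t)}-\us{t}}\quad\text{for all }t\in[0:T],\ i\in[m].
\end{equation}
From now on we work on the event where \eqref{eq:E1}, \eqref{eq:E2} and \eqref{eq:E3} hold, which has probability at least $1-m^{-100}$. The rest of the proof is deterministic.

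\medskip
\noindent(\textbf{Step 2}: global stability). By \eqref{eq:E2}, for every $y\in\R$ we have $\abs{\hh_{t,j}'(y)-h_j'(y_{t,j})}\leq A\delta$ and $\abs{\hh_{t,j}'(y)}\leq A$. Hence, at every $v\in\R^n$, the Jacobian of $F_{t,0}$ is
\begin{equation*}
I_n-\eta_t\Hh(\us{t})-\frac{\eta_t}{m}X^\top DX\quad\text{for a diagonal matrix $D$ with }\norm{D}\leq A\delta.
\end{equation*}
Leaving out sample $i$ changes the Jacobian by at most $A\norm{X_i}^2/m\leq A^2\eps$ in norm. So by \eqref{eq:E1} and \eqref{eq:window}, for all $i\in[0:m]$ and $v\in\R^n$,
\begin{equation*}
\norm{\nabla F_{t,i}(v)-(I_n-\eta_tH_t)}\leq A\eps+A^2\delta+A^2\eps\leq3A^{-2}\leq1/R.
\end{equation*}
Thus $F_{t,i}$ is $\rho_t$-Lipschitz on all of $\R^n$. For any sequence with $w^{(0)}=\mu^{(0)}$, it follows that
\begin{equation}\label{eq:shadow}
\max_{t<T}\norm{w^{(t+1)}-F_{t,i}(w^{(t)})}\leq d
\quad\Longrightarrow\quad
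\norm{w^{(t)}-v_i^{(t)}}\leq d\,b_t\ \text{ for }t\in[0:T],
\end{equation}
because $\norm{w^{(t+1)}-v_i^{(t+1)}}\leq d+\rho_t\norm{w^{(t)}-v_i^{(t)}}$.

\medskip
\noindent(\textbf{Step 3}: two approximate orbits). At $\us{t}$, every prediction is at the center of its window. So for $i\in[0:m]$,
\begin{equation*}
\norm{\us{t+1}-F_{t,i}(\us{t})}\leq\norm{\Gh(\us{t})-G(\us{t})}+\frac{A(An)^{1/2}}{m}\leq(A+A^{3/2})\eps\leq A^2\eps.
\end{equation*}
Applying \eqref{eq:shadow} to $w^{(t)}=\us{t}$, and then \eqref{eq:E3} and \eqref{eq:window}, we get
\begin{align}
\norm{v_i^{(t)}-\us{t}}&\leq A^2\eps b_t,&&i\in[0:m],\label{eq:l2}\\
\abs{\iprod{X_i}{v_i^{(t)}}-y_{t,i}}&\leq A^3\eps b_t\leq\delta,&&i\in[m].\label{eq:loo}
\end{align}
Now fix $i\in[m]$. By \eqref{eq:loo} and \eqref{eq:E2},
\begin{equation*}
\norm{v_i^{(t+1)}-F_{t,0}(v_i^{(t)})}=\frac{\eta_t}{m}\,\abs{h_i(\iprod{X_i}{v_i^{(t)}})}\,\norm{X_i}\leq\frac{A\norm{X_i}}{m}.
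\end{equation*}
Applying \eqref{eq:shadow} to the maps $F_{t,0}$ and $w^{(t)}=v_i^{(t)}$ gives $\norm{v_i^{(t)}-v_0^{(t)}}\leq A\norm{X_i}b_t/m$. Together with \eqref{eq:loo}, this yields
\begin{equation}\label{eq:inside}
\abs{\iprod{X_i}{v_0^{(t)}}-y_{t,i}}\leq A^3\eps b_t+\frac{A\norm{X_i}^2b_t}{m}\leq A^4\eps b_t\leq\delta.
\end{equation}

\medskip
\noindent(\textbf{Step 4}: the cutoff is inactive). By \eqref{eq:inside}, all predictions of $v_0^{(t)}$ lie in their windows. Therefore $v_0^{(t+1)}=v_0^{(t)}-\eta_t\Gh(v_0^{(t)})$, that is, $v_0^{(t)}=\mu^{(t)}$ for all $t\in[0:T]$. The claims now follow from \eqref{eq:l2} with $i=0$, from \eqref{eq:inside}, and from $\abs{y_{t,i}}+\delta\leq A+1$. \qed

\subsection{Proof of Theorem \ref{thm:master}}\label{sec:proof_master}

Since $\uX{t}$ appears in the statement, we split the error at this point, as in \cite{Han25}. With $\Delta_r\equiv\Gh(\uX{r})-\E\Gh(\uX{r})$ and $\Delta_r'\equiv\E\Gh(\us{r})-G(\us{r})$,
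\begin{align*}
\mu^{(r+1)}-\uX{r+1}&=(I_n-\eta_rJ_r)(\mu^{(r)}-\uX{r})-\eta_r\Delta_r,\\
\uX{r+1}-\us{r+1}&=(I_n-\eta_rJ_r')(\uX{r}-\us{r})-\eta_r\Delta_r'.
\end{align*}
Unrolling both recursions gives
\begin{equation*}
\norm{\mu^{(t)}-\us{t}}\leq R\,\mathfrak{M}_t\max_{r<t}\norm{\Delta_r}+R\,\mathscr{M}_t\max_{r<t}\norm{\Delta_r'}.
\end{equation*}
Lemma \ref{lem:point}(1) gives $\norm{\Delta_r'}\leq R^cn^{-1/2}$. Let $q\equiv2x$. By (A2), (T1) and (T4), each coordinate of $\Delta_r$ has $L^q$-norm at most $(Rx)^cm^{-1/2}$. By Minkowski's inequality in $L^{q/2}$, the $L^q$-norm of $\norm{\Delta_r}$ is at most $(Rx)^c\phi^{-1/2}$. By Markov's inequality, $\norm{\Delta_r}$ exceeds $e$ times this bound with probability at most $e^{-q}$. A union bound over $r<t$ finishes the proof. \qed

\section{Proof of Theorem \ref{thm:long}}\label{sec:proof_long}

Put $\gamma\equiv\eta_\ast\sigma_\ast$, $T\equiv m^{100}$ and $R\equiv(\log n)^{c_0+100/\gamma}$. Then \eqref{eq:R} holds by \eqref{eq:growth}. Since $\log n\geq e$, we also have $1/R\leq(\log n)^{-100}\wedge(\gamma/3)$. In view of Theorem \ref{thm:track}, it only remains to bound the deterministic sequence $b_t$.

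\medskip
\noindent(\textbf{Step 1}: the search phase). By \eqref{eq:step}, $I_n-\eta_tH_t$ is positive semidefinite, so its norm is $1-\eta_t\lambda_{\min}(H_t)$. Hence $\rho_t\leq\beta_t$ and $\beta_t\in[1,3]$, and for all $t$,
\begin{equation*}
b_t=\sum_{s=0}^{t-1}\prod_{r=s+1}^{t-1}\rho_r\leq\mathcal{B}(t).
\end{equation*}

\noindent(\textbf{Step 2}: the convergence phase). By (N1), $\us{t+1}-\mu_\ast=(I_n-\eta_t\Hb_t)(\us{t}-\mu_\ast)$. For $t\geq t_n$, (N2) and \eqref{eq:step} give $\norm{I_n-\eta_t\Hb_t}\leq1-\gamma$, and so $\norm{\us{t}-\mu_\ast}\leq2Re^{-\gamma(t-t_n)}$.

The map $H$ is $R^c$-Lipschitz on the ball $\{\norm{u}\leq R\}$, which contains $\mu_\ast$ and all $\us{t}$. Indeed, for unit vectors $v,w$, the derivative of $v^\top H(u)v$ in the direction $w$ is
\begin{equation*}
\frac1m\sum_{i\in[m]}\E\,\partial_1^2\mathfrak{S}_i(\iprod{Z}{u},\iprod{Z}{\mu_\ast})\iprod{Z}{w}\iprod{Z}{v}^2,
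\end{equation*}
which is at most $R^c$ in modulus by (A2). So there is an integer $k\leq c\gamma^{-1}\log R$ such that $\norm{H_t-\Hb_t}\leq1/R$ for all $t\geq t_n+k$. For these $t$,
\begin{equation*}
\rho_t\leq1-\gamma+2/R\leq1-1/R,\qquad\text{and hence}\qquad b_{t+1}\leq b_t\vee R.
\end{equation*}

\noindent(\textbf{Step 3}: conclusion). In the $k$ steps in between, we use $1+b_{t+1}\leq3(1+b_t)$. Altogether, for some $c'=c'(\mathfrak{p})$ and all $t\geq0$,
\begin{equation*}
b_t\leq3^kR\,\mathcal{B}(t\wedge t_n)\leq R^{c'/\gamma}\,\mathcal{B}(t\wedge t_n).
\end{equation*}
Take $c_1\equiv(c_0+100/\gamma)(c_\ast+c'/\gamma)$, so that $(\log n)^{c_1}=R^{c_\ast+c'/\gamma}$. Then \eqref{eq:Bsmall} implies \eqref{eq:small}, and Theorem \ref{thm:track} gives \eqref{eq:long} and \eqref{eq:extra} with $c_2\equiv c_1+1$. \qed

\appendix

\section{An example on the exponent $c_1$}\label{app:example}

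This appendix justifies Remark \ref{rem:compare}(3) and plays no part in the proofs above. Condition (N2) constrains $\Hb_t$, whereas errors are amplified by $H_t$. When $\sigma_\ast$ is small, $H_t$ can stay negative after time $t_n$ for long enough to amplify errors by a large power of $\log n$.

\begin{proposition}\label{prop:example}
Let $\mathfrak{p}=c_0=6$ and $\eta_\ast=1/2$. For every $c_1>0$ there are $\sigma_\ast\in(0,1)$ and a sequence of models, indexed by large $n$, with the following properties. All hypotheses of \cite[Theorem 3.1]{Han25} hold with these constants, including \eqref{eq:Bsmall} and those in Remark \ref{rem:compare}(1). Yet for every fixed $c_2$, the probability that \eqref{eq:long} holds for all $t\leq m^{100}$ tends to zero.
\end{proposition}

\begin{proof}
Write $\ell\equiv\log n$. Implied constants may depend on $c_1$.

\medskip
\noindent(\textbf{Step 1}: the model). Let $m\equiv\lceil e^{\ell^3}\rceil$, $\eta_t\equiv1$, $q\equiv2^{1/c_1}$ and
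\begin{equation*}
T\equiv\lfloor\log_2(n^{1/2}/\ell^3)\rfloor,\qquad k\equiv\lceil c_1\log_2\ell\rceil,\qquad\lambda\equiv3n^{1/2}2^{-T}\in[3\ell^3,6\ell^3].
\end{equation*}
For $t\in[0:T]$, put $a_t\equiv1+5(T-t)q^{(T-t)\wedge k}$. Then $a_T=1$, $a_t-a_{t+1}\geq5$ and $a_0=O(\ell^2)$. Choose a smooth $f:\R\to\R$ with
\begin{equation*}
f(a)=\begin{cases}
-a,&a\leq0,\\
a-1,&\abs{a-1}\leq1/2,\\
2a_t-a_{t+1}-a,&\abs{a-a_t}\leq2,\ t<T.
\end{cases}
\end{equation*}
These intervals are at least $1/2$ apart, so we may take the first five derivatives of $f$ to be uniformly $O(\ell^2)$. Fix a smooth $w$, compactly supported in $(1,2)$, with $\E w(Z_1)=\E Z_1^2w(Z_1)=1$. It exists because these two linear functionals of $w$ are independent.

Take $\mathcal{F}(z,\xi)\equiv z$ and a loss with
\begin{equation*}
\partial_1\mathsf{L}(y,z)=zw(z)f(y/z)+\lambda z^2.
\end{equation*}
The derivatives of this function of order at most five are $O(\ell^3)(1+\abs{y}+\abs{z})^5$. So the smoothness assumption of \cite{Han25} holds with $\mathfrak{p}=6$ and $\Lambda=O(\ell^3)$. Let the entries of $X$ be i.i.d.\ from a fixed bounded law with first three moments $0,1,1$. Finally, let $\mu_\ast\equiv n^{-1/2}(1,\dots,1)^\top$ and $\mu^{(0)}\equiv a_0\mu_\ast$.

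\medskip
\noindent(\textbf{Step 2}: the hypotheses). By the choice of $w$, we have $G(a\mu_\ast)=f(a)\mu_\ast$ and $H(a\mu_\ast)=f'(a)I_n$. Hence $\us{t}=a_{t\wedge T}\mu_\ast$. For $t\geq T$ we have $H_t=\Hb_t=I_n$, and for $t<T$,
\begin{equation*}
H_t=-I_n,\qquad\Hb_t=\frac{a_t-a_{t+1}}{a_t-1}\,I_n.
\end{equation*}
The last ratio lies in $(0,1]$, and it is at least $\sigma_\ast\equiv1-1/q$ when $t\geq t_n\equiv T-k$. Thus \eqref{eq:step}, (N1) and (N2) hold. Moreover,
\begin{equation*}
K\Lambda L_\ast=O(\ell^5),\qquad\mathcal{B}_0(t_n)=t_n\leq\ell,\qquad\mathcal{B}(t_n)=O(2^{t_n})=O(n^{1/2}\ell^{-3-c_1}),
\end{equation*}
and $\phi\geq n\vee(\log m)^{c_1}$. So the remaining hypotheses hold for large $n$.

\medskip
\noindent(\textbf{Step 3}: divergence). Let $z\equiv\iprod{X_1}{\mu_\ast}$, so that $\E z^3=n^{-1/2}$. Lemma \ref{lem:point}(1), applied to the function $zw(z)$, gives $\kappa\equiv\E z^2w(z)=1+O(n^{-1/2})$. As the coordinates of $X_1$ are exchangeable, $\uX{t}=a_t'\mu_\ast$, where $a_0'=a_0$ and
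\begin{equation*}
a_{t+1}'=a_t'-\kappa f(a_t')-\lambda n^{-1/2}.
\end{equation*}
Let $e_t\equiv a_t-a_t'$. If $t<T$ and $\abs{e_t}\leq2$, then
\begin{equation*}
e_{t+1}=2e_t+(\kappa-1)f(a_t')+\lambda n^{-1/2}=2e_t+3\cdot2^{-T}\big(1+O(1/\ell)\big).
\end{equation*}
By induction, $e_t=3(2^t-1)2^{-T}(1+O(1/\ell))$ for $t\leq T$, which is indeed below $2$ for $t<T$. Therefore $a_T'=-2+o(1)$. From time $T$ on we have $a_{t+1}'\leq\frac32a_t'<0$, and so $\norm{\uX{2T}-\us{2T}}\geq(3/2)^T\geq n^{1/4}$ for large $n$.

The entries of $X$ are bounded, so $\norm{\Hh(u)}=O(\ell^2n)$ for all $u$, and each gradient step is $n^2$-Lipschitz. For $t\leq2T$ we have $\abs{a_t'}\leq n^{O(1)}$, so a variance bound gives $\E\norm{\Gh(\uX{t})-\E\Gh(\uX{t})}\leq n^{O(1)}m^{-1/2}$. Consequently,
\begin{equation*}
\E\norm{\mu^{(2T)}-\uX{2T}}\leq n^{O(T)}m^{-1/2}\leq e^{O(\ell^2)-\ell^3/2}\to0.
\end{equation*}
Thus $\norm{\mu^{(2T)}-\us{2T}}\geq n^{1/4}/2$ with probability tending to one, while \eqref{eq:long} would bound this distance by $\ell^{c_2}$.
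\end{proof}

\section{Technical tools}\label{app:tools}

The facts (T1)--(T3) can be found in \cite[Sections 2.5--2.8, 4.2 and 4.4]{Ver18}. The fact (T4) follows from the Marcinkiewicz--Zygmund inequality \cite{RL01} and is used only for Theorem \ref{thm:master}.

\begin{enumerate}
\item[(T1)] Let $W\in\R^n$ have independent centered coordinates with $\psi_2$-norm at most $K$. Then for $a\in\R^n$, $q\geq1$, $x>0$ and $k\in\{1,2\}$,
\begin{gather*}
\norm{\iprod{W}{a}}_{L^q}\leq CKq^{1/2}\norm{a},\qquad
\norm{\iprod{W}{a}^k}_{\psi_1}\leq(CK\norm{a})^k,\\
\Prob\big(\abs{\iprod{W}{a}}>CKx^{1/2}\norm{a}\big)\leq2e^{-x}.
\end{gather*}
\item[(T2)] If $V_1,\dots,V_m$ are independent with $\norm{V_i}_{\psi_1}\leq M$, then for $y>0$,
\begin{equation*}
\Prob\bigg(\Big\lvert\frac1m\sum_{i\in[m]}(V_i-\E V_i)\Big\rvert>CMy\bigg)\leq2e^{-m(y\wedge y^2)}.
\end{equation*}
\item[(T3)] There is a set $\mathcal{U}\subset\R^n$ of at most $9^n$ unit vectors such that every linear form and every quadratic form $Q$ satisfies $\sup_{\norm{v}=1}\abs{Q(v)}\leq2\max_{v\in\mathcal{U}}\abs{Q(v)}$.
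\item[(T4)] If $V_1,\dots,V_m$ are independent and $q\geq2$, then
\begin{equation*}
\Big\lVert\sum_{i\in[m]}(V_i-\E V_i)\Big\rVert_{L^q}\leq C(qm)^{1/2}\max_{i\in[m]}\norm{V_i}_{L^q}.
\end{equation*}
\end{enumerate}

\end{document}
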